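\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\def\hat{\widehat}
\allowdisplaybreaks

\begin{document}

\title{\Large RELAY: Near-Minimax Label Cost for Repeated Model Evaluation Using Historical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Generative models are evaluated version after version on a persistent benchmark, and labels from earlier rounds ought to make later rounds cheaper. We study how much history can save when no statistical model is assumed and every historical label must be paid for. The scores of $T$ versions on $N$ prompts form an arbitrary table with entries in $[0,1]$, fixed in advance. In round $t$ only version $t$ can be labeled, and its benchmark mean must be reported at once. The loss is the expected number of labels plus $n^2$ times the total mean squared error, where $n\ge1$ is a price chosen by the evaluator. If $\sigma_1\ge\dots\ge\sigma_T$ are the eigenvalues of the covariance between versions, the governing quantity is
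\[
\Psi_n=n\sum_j\sqrt{\sigma_j}+\min_{k\ge1}\Big\{kT+\frac{n^2}{k}\sum_{j>k}\sigma_j\Big\}.
\]
We introduce RELAY (RElabeling by LAYers), which is given only $N$, $T$ and $n$. On every table it is exactly unbiased in every round and has loss $O(\log^*T)\,(\Psi_n+n\sqrt{T\log T})$, where $\log^*$ is the iterated logarithm. Conversely, for every feasible spectrum and all large $N$, every procedure has loss $\Omega(\Psi_n)$ on some table whose eigenvalues are no larger. This holds even if the procedure knows the spectrum and may label all versions in any order before reporting. The minimax loss on large benchmarks is thus determined within a factor $O(\log^*T)$ whenever $\sum_j\sqrt{\sigma_j}\ge\sqrt{T\log T}$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Contribution}

A stand-alone evaluation needs on the order of $\varepsilon^{-2}$ expert (``gold'') labels to measure a model's quality to accuracy $\varepsilon$. An organization that evaluates many versions pays this cost many times, although the prompts stay the same and the versions resemble one another.

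Ruan et al.~\citep{hero} ask whether earlier evaluation rounds can improve each new one. Their HERO framework uses a historical dataset to calibrate noisy (``silver'') labelers and to supply the means of control variates. Its guarantees require that labeler reliability carries over unchanged, that the covariates keep their distribution, and that the historical sample is much larger than the current one.

In a running pipeline, however, nobody supplies the historical sample. It consists of the labels that earlier rounds chose to buy, at a time when the later versions did not exist. The relation between versions is also unknown and has to be learned from those labels. So the question behind HERO is one of design: \emph{how few labels can a pipeline use if it has to build its own history?}

We answer this question for arbitrary bounded scores that are fixed in advance, with the number of rounds known. Our contributions are as follows.
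\begin{itemize}
\item We identify a function $\Psi_n$ of the spectrum of the covariance between versions that governs the trade-off between labels and error (Section~\ref{sec:cost}). Roughly, $k$ labels per round let history account for the $k$ leading directions of variation, and in the worst case for no more.
\item We propose RELAY, which decides in each round which old prompts to relabel (Section~\ref{sec:method}). It is exactly unbiased (Theorem~\ref{thm:unbiased}). It attains $\Psi_n$ up to an additive term $n\sqrt{T\log T}$ and a factor $O(\log^*T)$ (Theorem~\ref{thm:upper}). These finite-sample guarantees need no covariance estimate, pilot study, rank or incoherence condition.
\item We prove a lower bound of order $\Psi_n$ for every feasible spectrum, on sufficiently large benchmarks (Theorem~\ref{thm:lower}). It covers biased and adaptive procedures that have all versions available at once. In this minimax sense, and up to the two gaps just stated, history is as good as hindsight.
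\end{itemize}
RELAY builds on the test-then-observe scheme of adaptive matrix completion \citep{ks}, on residual-based online sampling \citep{cmp,blvz}, and on the telescoping estimators of multilevel Monte Carlo \citep{heinrich,giles}. Appendix~\ref{app:lit} discusses these and other related works.

\subsection{Target Parameters and Evaluation Protocol}\label{sec:protocol}

A benchmark has $N$ prompts, and $T$ model versions are evaluated in turn. Let $Y_{it}\in[0,1]$ be the score of version $t$ on prompt $i$, and let $y_t$ be the $t$th column of the table $Y$. The targets and the covariance between versions are
\[
\mu_t=\frac1N\sum_{i=1}^N Y_{it},\qquad
\Sigma_{st}=\frac1N\sum_{i=1}^N(Y_{is}-\mu_s)(Y_{it}-\mu_t).
\]
One label reveals one entry of $Y$. An \emph{online} procedure may label only column $t$ during round $t$, and it must report $\hat\mu_t$ before the next round. An \emph{offline} procedure may label entries adaptively in any order and report all estimates at the end. The table is fixed, so expectations refer to the procedure's own randomization. Table~\ref{tab:uses} shows how common tasks fit this description.

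\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Use case & Entry $Y_{it}$ & Target\\
\midrule
Single model evaluation & gold label $G_{it}$ & $\mu_t$\\
Comparison with a baseline & $(1+G_{it}-G_{it}^{\rm base})/2$ & $2\mu_t-1$\\
Side-by-side comparison & indicator that version $t$ is preferred & $\mu_t$\\
Correction of silver labels & $(1+G_{it}-Z_{it})/2$ & $2\mu_t-1+N^{-1}\sum_iZ_{it}$\\
\bottomrule
\end{tabular}
\caption{Evaluation tasks. Here $Z_{it}\in[0,1]$ is a silver score available on the whole benchmark, such as the output of an automated judge. In the last row the judge may be biased in any way, and $4\Sigma$ is the covariance of its errors.}
\label{tab:uses}
\end{table}

\section{Cost and Variance in Repeated Evaluation}\label{sec:cost}

We weigh labels against accuracy through a price $n\ge1$:
\begin{equation}\label{eq:loss}
\Loss=\underbrace{\E[\text{number of labels}]}_{\text{cost}}+n^2\underbrace{\sum_{t=1}^T\E(\hat\mu_t-\mu_t)^2}_{\text{total MSE}}.
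\end{equation}
On a large benchmark, a stand-alone sample mean minimizes its share of \eqref{eq:loss} with about $n\sqrt{\Sigma_{tt}}$ labels. So $n$ is the scale of the sample one would buy without history. Corollary~\ref{cor:budget} translates our upper bound into a statement about budgets.

For a positive semidefinite matrix $A$, let $\tau_k(A)$ be the sum of all but its $k$ largest eigenvalues. Write $\sigma_1\ge\dots\ge\sigma_T$ for the eigenvalues of $\Sigma$, set $\sigma_j=0$ for $j>T$, and abbreviate $\tau_k=\sum_{j>k}\sigma_j$. Our results concern
\begin{equation}\label{eq:psi}
\Psi_n(\sigma)=\underbrace{n\sum_j\sqrt{\sigma_j}}_{\text{building history}}
+\min_{k\ge1}\Big\{\underbrace{kT\vphantom{\frac{n^2}{k}}}_{\text{locating each version}}+\underbrace{\frac{n^2\tau_k}{k}}_{\text{unexplained variation}}\Big\},
\end{equation}
where $k$ ranges over integers. The first term equals $n\tr\Sigma^{1/2}$. It is the loss of Neyman allocation \citep{neyman} across the principal directions of the table, each of which needs to be measured only once. The second term arises because a new version is unknown: finding its position along $k$ directions takes about $k$ labels. The third is the ordinary sampling error of $k$ labels on whatever those directions leave out.

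There are two obstacles to attaining \eqref{eq:psi}. First, the principal directions depend on future versions, and a version cannot be labeled once its round is over. Second, a direction may be concentrated on a few prompts, so that a small fixed panel never sees it.

\section{Method: RElabeling by LAYers (RELAY)}\label{sec:method}

RELAY keeps nested pools of prompts. On each pool it predicts the new version from earlier ones, and it relabels the pool only when an audit finds that the prediction has failed (Step~1). Larger pools tolerate larger prediction errors. The predictions then serve as control variates that carry an estimate from the smallest pool to the largest (Step~2).

\subsection{Historical and Current Evaluation Data}

Define the nominal pool sizes
\begin{equation}\label{eq:sizes}
M_0=\Big\lceil\min\Big\{n^{2/3},\,n\sqrt{\log_2(2T)/T}\Big\}\Big\rceil,\qquad
M_\ell=\begin{cases}\lceil T/\log_2(T/M_{\ell-1})\rceil,&M_{\ell-1}\le T/4,\\ 2M_{\ell-1},&M_{\ell-1}>T/4.\end{cases}
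\end{equation}
Let $D\ge0$ be the first index with $M_D\ge n\sqrt T$. If $N\le M_0$, RELAY labels every entry. Otherwise it draws one uniformly random ordering of the prompts, and the pool $P_\ell$ is the set of the first $\min(M_\ell,N)$ of them. The pool $P_0$ is labeled in every round.

A level $\ell\in\{1,\dots,D\}$ is \emph{small} if $M_{\ell-1}<T$ and \emph{large} otherwise. Each level has its own independent random numbers. In Step~1 it sees $P_\ell$ only as an unordered set, and it uses only the labels that it buys itself.

\subsection{RELAY Step 1: Variance Reduction via Selective Relabeling}\label{sec:tracker}

Fix a pool $P$ and give $\mathbb R^P$ the inner product $\langle f,g\rangle=|P|^{-1}\sum_{i\in P}f_ig_i$. Write $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$. We regard $y_t$ as restricted to $P$, and we let $v_t$ be $y_t$ minus its mean over $P$.

A \emph{tracker} on $P$ has an integer parameter $m\ge1$ and a tolerance $\lambda\ge1/|P|$. It stores a positive semidefinite operator $H$, initially zero. Let $V$ be the span of eigenvectors for the $\min(2m,\rank H)$ largest eigenvalues of $H$, with ties broken by a fixed rule. In round $t$ the tracker does the following.
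\begin{enumerate}
\item \textbf{Predict.} Fit $y_t$ in the span of $V$ and the constants, using the $O(1+\dim V)$ labels prescribed by Lemma~\ref{lem:ls}. Clip the fit to $[0,1]$ and call it $g$.
\item \textbf{Audit.} Label each $i\in P$ independently with probability $1/(\lambda|P|)$. Each audited prompt independently raises an alarm with probability $(Y_{it}-g_i)^2$. If there is no alarm, output $f_t=g$.
\item \textbf{Refresh.} If there is an alarm, label all of $P$ and output $f_t=y_t$. Compute $d_t=\dist(v_t,V)$ and update
\begin{equation}\label{eq:update}
H\leftarrow H+\frac{v_t\otimes v_t}{\min(d_t^2,\lambda)}.
\end{equation}
\end{enumerate}
When $d_t=0$ the fit is almost surely exact and there is no alarm, so \eqref{eq:update} is well defined. The denominator acts as an importance weight. It does not require the alarm probability, which the tracker never computes.

\subsection{RELAY Step 2: Bias Removal via Nested Pools}

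Level $\ell$ runs a tracker on $P_\ell$ with tolerance
\begin{equation}\label{eq:lambda}
\lambda=M_\ell\,q/n^2,
\end{equation}
where $m$ and $q$ are set as follows.
\begin{itemize}
\item A large level uses $m=T$ and $q=M_{\ell-1}$ throughout.
\item A small level runs in epochs, starting from $m=M_0$, and uses $q=\max(M_{\ell-1},m)$. An epoch ends after the round in which it makes its $\lceil mT/M_\ell\rceil$th refresh. Then $m$ is doubled and $H$ is reset to zero.
\end{itemize}
Let $A_\ell(f)$ denote the mean of $f$ over $P_\ell$, and let $f_t^\ell$ be the output of level $\ell$. Start from $\hat\mu^0_t=A_0(y_t)$ and define, for $\ell=1,\dots,D$,
\begin{equation}\label{eq:estimator}
\hat\mu_t^\ell=
\begin{cases}
\hat\mu_t^{\ell-1}+A_\ell(f_t^\ell)-A_{\ell-1}(f_t^\ell),&q=M_{\ell-1},\\[3pt]
A_\ell(f_t^\ell)+q^{-1}\sum_{s=1}^q(y_t-f_t^\ell)_{I_s},&q>M_{\ell-1}.
\end{cases}
\end{equation}
In the second case $I_1,\dots,I_q$ are fresh independent uniform draws from $P_\ell$. They are labeled but not shown to the tracker. RELAY reports $\hat\mu_t=\hat\mu_t^D$.

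\begin{remark}[Comparison with HERO]
The first line of \eqref{eq:estimator} is a control variate adjustment, as in Step~2 of HERO. The two means of the control variate agree in expectation because one pool is a random subset of the other. No stability across rounds is needed. A poor prediction can cost labels or variance, but it cannot cause bias.
\end{remark}

\subsection{Theoretical Guarantees}

Let $\log^*T$ be the number of applications of $\log_2$ needed to bring $T$ to at most $1$, and put $L=2+\log^*T$. Thus $L\le7$ for $T\le2^{65536}$. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

RELAY has three guarantees. \emph{Reliability} (Theorem~\ref{thm:unbiased}) says that $\E\hat\mu_t=\mu_t$ for every fixed table and every round. \emph{Sensitivity} (Theorem~\ref{thm:upper}) says that
\[
\Loss\le CL\big(\Psi_n(\sigma)+n\sqrt{T\log T}\big)
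\]
for every fixed table, whatever $N$ is. \emph{Optimality} (Theorem~\ref{thm:lower}) says that, for large $N$, no offline procedure has loss below $c\,\Psi_n(\sigma)$ on all tables with eigenvalues bounded by $\sigma$. Appendix~\ref{app:theory} contains the formal statements and proofs.

\section{Label Cost in Examples}

Table~\ref{tab:examples} lists the number of labels per round that suffices for average mean squared error $\varepsilon^2$, at a suitable price. The entries follow from Corollary~\ref{cor:budget}. In the three structured cases, the part of the cost that is divided by $T$ is spent on building history and vanishes in a long pipeline. For a table of rank $r$, what remains does not depend on $\varepsilon$. For a power-law spectrum, history improves the exponent of $\varepsilon$.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Score table & Expected labels per round, averaged over rounds\\
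\midrule
No structure & $\varepsilon^{-2}$\\
$\rank\Sigma\le r$ & $r+(r+\log T)/(T\varepsilon^2)$\\
$r$ shared directions and residual variance $\tau_r/T\le\gamma$ & $r+\gamma/\varepsilon^2+(r+\log T)/(T\varepsilon^2)$\\
$\sigma_j\le Tj^{-\alpha}$ with $\alpha>2$ & $\varepsilon^{-2/\alpha}+(\log T)/(T\varepsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for RELAY with $r\ge1$ and $0<\varepsilon\le1$, omitting a factor $O(L^2)$. The constant in the last row depends on $\alpha$.}
\label{tab:examples}
\end{table}

\textit{Limitation.} The table must not depend on RELAY's randomization, so versions tuned on its reports are not covered. The horizon $T$ is known and all labels have the same cost. The guarantees concern expected cost and mean squared error, and a single round may be expensive. We do not know whether the factor $\log^*T$ can be removed. Some additive term is necessary (Remark~\ref{rem:additive}), but we do not show that ours is the smallest possible. The constants are not optimized, and we report no experiments.

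\begin{thebibliography}{99}\small
\bibitem{hero} X. Ruan, Z. Zhao, W. Wei, Y. Zhang, Z. Zheng, S. Huang and J. Wang. HERO: Improving the reliability and sensitivity of generative model evaluation using historical data. arXiv:2606.29784, 2026.
\bibitem{ks} A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013.
\bibitem{cmp} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem{blvz} A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. \emph{FOCS}, 2019.
\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale Scientific Computing}, Springer, 2001.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.
\bibitem{neyman} J. Neyman. On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society} 97, 1934.
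\bibitem{dc} M. Dolbeault and A. Cohen. Optimal pointwise sampling for $L^2$ approximation. \emph{Journal of Complexity} 68, 101602, 2022.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{cuped} A. Deng, Y. Xu, R. Kohavi and T. Walker. Improving the sensitivity of online controlled experiments by utilizing pre-experiment data. \emph{WSDM}, 2013.
\bibitem{ppi} A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. \emph{Science} 382, 2023.
\bibitem{anchor} R. Vivek, K. Ethayarajh, D. Yang and D. Kiela. Anchor points: Benchmarking models with much fewer examples. \emph{EACL}, 2024.
\bibitem{tiny} F. Maia Polo, L. Weber, L. Choshen, Y. Sun, G. Xu and M. Yurochkin. tinyBenchmarks: Evaluating LLMs with fewer examples. \emph{ICML}, 2024.
\bibitem{pulse} E. Tolochinsky, Y. Tenzer and Y. Romano. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405, 2026.
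\bibitem{zxl} D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.
\bibitem{bal} V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.
\bibitem{patterson} H. D. Patterson. Sampling on successive occasions with partial replacement of units. \emph{Journal of the Royal Statistical Society B} 12, 1950.
\bibitem{su} D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. \emph{SIAM/ASA Journal on Uncertainty Quantification} 8, 2020.
\bibitem{cww} M. Croci, K. E. Willcox and S. J. Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831, 2023.
\bibitem{multippi} C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
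\bibitem{pwg} B. Peherstorfer, K. Willcox and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. \emph{SIAM Journal on Scientific Computing} 38, 2016.
\bibitem{bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research} 18, 2017.
\bibitem{bz} M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. \emph{NeurIPS}, 2016.
\bibitem{adagrad} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research} 12, 2011.
\end{thebibliography}

\appendix

\section{Theoretical Guarantees of RELAY}\label{app:theory}

Lemma~\ref{lem:ls} is a known result on least squares from few samples. Lemmas~\ref{lem:count} and~\ref{lem:tracker} bound the number of refreshes of a tracker and its prediction error. Lemma~\ref{lem:sizes} collects properties of the pool sizes. Theorems~\ref{thm:unbiased} and~\ref{thm:upper} then give the guarantees for RELAY, and Lemma~\ref{lem:coin} leads to the lower bound in Theorem~\ref{thm:lower}. Logarithms without a subscript are natural.

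\begin{assumption}[Fixed bounded scores]\label{ass}
The table $Y\in[0,1]^{N\times T}$ is fixed before the procedure is randomized, $T\ge2$, and $n\ge1$.
\end{assumption}

If $N\le M_0$, RELAY is exact and uses at most $M_0T$ labels, so its guarantees are immediate. In their proofs we take $N>M_0$.

\begin{lemma}[Dolbeault and Cohen \citep{dc}]\label{lem:ls}
There is a universal constant $c_0\ge1$ with the following property. For every finite set $P$ and nonzero subspace $W\subseteq\mathbb R^P$, there is a randomized weighted least-squares rule, depending only on $W$, that reads at most $c_0\dim W$ entries of any $y\in\mathbb R^P$ and returns $\tilde y\in W$ with
\[
\E\|y-\tilde y\|^2\le c_0\dist(y,W)^2.
\]
\end{lemma}

This is the main theorem of \citep{dc}, applied to the uniform measure on $P$.

For a positive semidefinite $A$, define
\[
\Phi_m(A)=3\log\det(I+A)+16\,\tau_m(A).
\]
This function depends only on the nonzero eigenvalues of $A$ and is nonincreasing in $m$. It is also concave and nondecreasing in $A$. For the log-determinant this is standard, and $\tau_m(A)$ is the minimum of $\tr\{(I-\Pi)A\}$ over orthogonal projections $\Pi$ of rank at most $m$.

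\begin{lemma}[Counting vectors that escape the leading eigenspace]\label{lem:count}
Let $u_1,\dots,u_J$ be vectors in a finite-dimensional inner product space, and put $H_s=\sum_{j\le s}u_j\otimes u_j$. Let $V_s$ be spanned by eigenvectors for the $\min(2m,\rank H_s)$ largest eigenvalues of $H_s$. If $\dist(u_s,V_{s-1})\ge1$ for all $s$, then $J\le\Phi_m(H_J)$.
\end{lemma}

\begin{proof}
Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H_J$, padded with zeros. Put
\[
\Lambda=\max(h_{2m+1},1),\qquad R_s=(H_s+\Lambda I)^{-1},\qquad a_s=\langle u_s,R_{s-1}u_s\rangle.
\]
The space $V_{s-1}^\perp$ is invariant under $H_{s-1}$. Since $H_{s-1}\preceq H_J$, the eigenvalues of $H_{s-1}$ on this space are at most $\Lambda$. The component of $u_s$ in this space has norm at least $1$, so
\begin{equation}\label{eq:escape}
a_s\ge\frac1{2\Lambda},\qquad\|R_{s-1}u_s\|^2\ge\frac1{4\Lambda^2}.
\end{equation}
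The matrix determinant lemma gives
\begin{equation}\label{eq:logdet}
\sum_{s=1}^J\log(1+a_s)=\log\det(I+H_J/\Lambda)\le\log\det(I+H_J).
\end{equation}
If $\Lambda=1$, every term on the left is at least $\log(3/2)>1/3$, and the lemma follows.

Suppose now that $\Lambda=h_{2m+1}$, so that $m\Lambda\le\tau_m(H_J)$. By \eqref{eq:logdet}, at most $\log\det(I+H_J)/\log2$ indices have $a_s>1$. For each other index, the Sherman--Morrison formula and \eqref{eq:escape} give
\[
\tr R_{s-1}-\tr R_s=\frac{\|R_{s-1}u_s\|^2}{1+a_s}\ge\frac1{8\Lambda^2}.
\]
The sequence $\tr R_s$ is nonincreasing, and its total decrease is
\[
\sum_j\frac{h_j}{\Lambda(h_j+\Lambda)}\le\frac m\Lambda+\frac{\tau_m(H_J)}{\Lambda^2}\le\frac{2\tau_m(H_J)}{\Lambda^2}.
\]
Hence at most $16\,\tau_m(H_J)$ indices have $a_s\le1$.
\end{proof}

Let $\Sigma_P=(\langle v_s,v_t\rangle)_{s,t\le T}$ be the covariance between versions within a pool $P$. Centering at the pool means instead of at $(\mu_t)$ can only decrease the second-moment matrix. So a uniformly random pool of any fixed size satisfies
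\begin{equation}\label{eq:poolcov}
\E\,\Sigma_P\preceq\Sigma.
\end{equation}

\begin{lemma}[Error and refreshes of a tracker]\label{lem:tracker}
Under Assumption~\ref{ass}, fix a pool $P$ and start a tracker with parameters $(m,\lambda)$ in any round. It may be stopped at the end of any round, depending on its past. In each round that it runs,
\begin{equation}\label{eq:track-error}
\E\big[\|y_t-f_t\|^2\mid\text{past}\big]\le\lambda\Pr(\text{refresh in round }t\mid\text{past}).
\end{equation}
Moreover, its total number $J$ of refreshes satisfies
\begin{equation}\label{eq:track-count}
\E J\le\Phi_m(c_0\Sigma_P/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past and on the prediction $g$, and put $r=\|y_t-g\|^2$. The probability of a refresh is
\[
p=1-\prod_{i\in P}\Big(1-\frac{(Y_{it}-g_i)^2}{\lambda|P|}\Big),\qquad\text{so}\qquad1-e^{-r/\lambda}\le p\le r/\lambda.
\]
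The squared error of the output is $0$ after a refresh and $r$ otherwise. Since $xe^{-x}\le1-e^{-x}$ for $x\ge0$,
\[
r(1-p)\le re^{-r/\lambda}\le\lambda(1-e^{-r/\lambda})\le\lambda p.
\]
Averaging over $g$ proves \eqref{eq:track-error}.

The stored vectors are centered, so $V$ is orthogonal to the constants. Thus $d_t=\dist(v_t,V)$ is the distance from $y_t$ to the space used in the fit, and it is determined by the past. Clipping cannot increase the error, so Lemma~\ref{lem:ls} gives $\E[r\mid\text{past}]\le c_0d_t^2$. Therefore
\[
\Pr(\text{refresh in round }t\mid\text{past})\le\min(1,c_0d_t^2/\lambda)\le\frac{c_0}{\lambda}\min(d_t^2,\lambda).
\]
By \eqref{eq:update}, the conditional expected increment of $H$ is at most $(c_0/\lambda)\,v_t\otimes v_t$. Summing over rounds, the final operator satisfies
\[
\E H\preceq\frac{c_0}{\lambda}\sum_{t=1}^Tv_t\otimes v_t.
\]
The sum on the right has the same nonzero eigenvalues as the Gram matrix $\Sigma_P$.

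Each refresh adds $u\otimes u$ with $u=v_t/\min(d_t,\sqrt\lambda)$, and $\dist(u,V)\ge1$. Lemma~\ref{lem:count} gives $J\le\Phi_m(H)$. Concavity and monotonicity of $\Phi_m$ now yield \eqref{eq:track-count}.
\end{proof}

\begin{lemma}[Pool sizes]\label{lem:sizes}
For $T\ge2$ and $n\ge1$, the sizes \eqref{eq:sizes} satisfy $M_\ell\ge2M_{\ell-1}$, and the following hold.
\begin{enumerate}
\item[(a)] There are at most $L$ small levels. Each has $M_\ell\le2T$ and $M_\ell\log(T/M_{\ell-1})\le3T$.
\item[(b)] There are at most $CM_0$ large levels.
\item[(c)] The tolerance \eqref{eq:lambda} of level $\ell$ always satisfies $1/\lambda\le4^{1-\ell}M_0$. In particular $\lambda\ge1/|P_\ell|$ when $N>M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_\ell=T/M_\ell$. If $x_{\ell-1}\ge4$, then $x_\ell\le\log_2x_{\ell-1}\le x_{\ell-1}/2$. Otherwise $x_\ell=x_{\ell-1}/2$. This proves $M_\ell\ge2M_{\ell-1}$.

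(a) At most $\log^*T$ levels have $x_{\ell-1}\ge4$, and at most two have $1<x_{\ell-1}<4$. In the first case $M_\ell\le2T/\log_2x_{\ell-1}$. In the second, $M_\ell\le2T$ and $\log x_{\ell-1}<3/2$.

(b) A large level has $T\le M_{\ell-1}<n\sqrt T$. If one exists, then $z=n/\sqrt T>1$ and there are at most $1+\log_2z$ of them. Also $M_0\ge z^{2/3}$.

(c) We have $M_1\ge M_0$ and $M_1\ge T/\log_2(2T)$. Whichever term attains the minimum in the definition of $M_0$, it follows that $n^2\le M_0^2M_1$. Hence
\[
\frac1\lambda\le\frac{n^2}{M_\ell M_{\ell-1}}\le M_0\,\frac{M_1M_0}{M_\ell M_{\ell-1}}\le4^{1-\ell}M_0.\qedhere
\]
\end{proof}

\begin{theorem}[Reliability]\label{thm:unbiased}
Under Assumption~\ref{ass}, RELAY is an online procedure with $\E\hat\mu_t=\mu_t$ for every $t$. Moreover,
\begin{equation}\label{eq:mse}
\E(\hat\mu_t-\mu_t)^2\le\frac{\Sigma_{tt}}{n\sqrt T}+\frac1{n^2}\sum_{\ell=1}^DM_\ell\Pr(\text{level $\ell$ refreshes in round }t).
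\end{equation}
\end{theorem}

\begin{proof}
In round $t$, RELAY labels only column $t$. Fix $t$ and put $e_\ell=\hat\mu_t^\ell-A_\ell(y_t)$, so that $e_0=0$. We show by induction that $\E[e_\ell\mid P_\ell]=0$ and
\begin{equation}\label{eq:recursion}
\E e_\ell^2\le\E e_{\ell-1}^2+\E\big[\|y_t-f_t^\ell\|^2/q\big],
\end{equation}
where the norm is that of $P_\ell$.

Let $\mathcal F$ be generated by $P_\ell$ and the random numbers of its trackers. Then $q$ and the residual $z=y_t-f_t^\ell$ are $\mathcal F$-measurable. Given $\mathcal F$, the pool $P_{\ell-1}$ is a uniformly random subset of $P_\ell$ of its prescribed size. Given $P_{\ell-1}$, the lower pools and the random numbers of the lower levels are independent of $\mathcal F$. So the induction hypothesis gives $\E[e_{\ell-1}\mid P_{\ell-1},\mathcal F]=0$.

In the first case of \eqref{eq:estimator},
\[
e_\ell=e_{\ell-1}+\{A_{\ell-1}(z)-A_\ell(z)\}.
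\]
The term in braces is determined by $P_{\ell-1}$ and $\mathcal F$, so it is uncorrelated with $e_{\ell-1}$ given $\mathcal F$. It vanishes if $M_{\ell-1}\ge N$. Otherwise it is the error of a sample mean of size $q$ drawn without replacement, and given $\mathcal F$ it has mean zero and variance at most $\|z\|^2/q$. In the second case of \eqref{eq:estimator}, $e_\ell$ is itself the error of a sample mean of $z$ over $q$ independent draws, with the same conditional mean and variance bound. The choice of case is $\mathcal F$-measurable, so both claims follow.

The values of $q$ and $\lambda$ are fixed before round $t$ begins, and $\lambda/q=M_\ell/n^2$. By \eqref{eq:track-error}, the last term of \eqref{eq:recursion} is therefore at most $M_\ell/n^2$ times the probability of a refresh. Finally,
\[
\hat\mu_t-\mu_t=e_D+\{A_D(y_t)-\mu_t\}.
\]
The two terms are centered and uncorrelated, and the second has variance at most $\Sigma_{tt}/M_D\le\Sigma_{tt}/(n\sqrt T)$.
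\end{proof}

\begin{theorem}[Sensitivity]\label{thm:upper}
Under Assumption~\ref{ass}, for every integer $k\ge M_0$, the loss of RELAY satisfies
\begin{equation}\label{eq:upper}
\Loss\le C\Big(n\tr\Sigma^{1/2}+LkT+\frac{n^2\tau_k}{k}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:upper2}
\Loss\le CL\Big(\Psi_n(\sigma)+\min\big\{n\sqrt{T\log T},\ n^{2/3}T\big\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $J_\ell$ be the total number of refreshes of level $\ell$. Since $\tr\Sigma\le T$, we have $\tr\Sigma/\sqrt T\le\sqrt{\tr\Sigma}\le\tr\Sigma^{1/2}$. Summing \eqref{eq:mse} over rounds gives
\[
n^2\sum_t\E(\hat\mu_t-\mu_t)^2\le n\tr\Sigma^{1/2}+\sum_\ell M_\ell\,\E J_\ell.
\]
The pool $P_0$ uses $M_0T$ labels. By Lemma~\ref{lem:sizes}(c), the audits use at most $2M_0T$ in expectation. The refreshes of level $\ell$ use at most $M_\ell J_\ell$. Let $B_\ell$ count the remaining labels of level $\ell$, namely those used for prediction and for the fresh draws in \eqref{eq:estimator}. Then
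\begin{equation}\label{eq:reduce}
\Loss\le n\tr\Sigma^{1/2}+3M_0T+\sum_{\ell=1}^DQ_\ell,\qquad Q_\ell=\E[2M_\ell J_\ell+B_\ell].
\end{equation}

\emph{Large levels.} There are no fresh draws, $\dim V\le J_\ell$, and $T\le M_\ell$. Hence $B_\ell\le c_0T+c_0M_\ell J_\ell$. Here $\lambda=M_\ell^2/(2n^2)$, $m=T$ and $\tau_T=0$. By \eqref{eq:track-count}, \eqref{eq:poolcov} and Jensen's inequality,
\[
Q_\ell\le c_0T+C\sum_jM_\ell\log\Big(1+\frac{2c_0n^2\sigma_j}{M_\ell^2}\Big).
\]
For $s>0$, the quantity $M\log(1+s^2/M^2)$ is at most $s^2/M$ when $M>s$, and at most $C\sqrt{sM}$ when $M\le s$. The sizes at least double, so $\sum_\ell M_\ell\log(1+s^2/M_\ell^2)\le Cs$. With Lemma~\ref{lem:sizes}(b), this gives
\begin{equation}\label{eq:large}
\sum_{\ell\text{ large}}Q_\ell\le CM_0T+Cn\tr\Sigma^{1/2}.
\end{equation}

\emph{Small levels.} Let $m_\ell$ be the value of $m$ in round $T$. In a round with parameter $m$, prediction and fresh draws use at most $c_0(2m+1)+m$ labels. An epoch with parameter $m$ contributes at most $M_\ell\lceil mT/M_\ell\rceil\le3mT$ to $M_\ell J_\ell$, because $M_\ell\le2T$. Since $m$ doubles between epochs,
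\begin{equation}\label{eq:Qm}
Q_\ell\le CT\,\E m_\ell.
\end{equation}
An epoch with $m\ge M_\ell$ needs at least $T$ refreshes to end, so $m_\ell\le2M_\ell$. Thus every small level with $M_\ell\le k$ has $Q_\ell\le CkT$.

Consider a small level with $M_\ell>k$, and condition on its pool $P=P_\ell$. Define the nonincreasing function
\[
F(m)=\frac{M_\ell}{T}\,\Phi_m\Big(\frac{c_0n^2\Sigma_P}{M_\ell\max(M_{\ell-1},m)}\Big).
\]
Given the history up to its start, an epoch with parameter $m$ reaches its quota of refreshes with probability at most $F(m)/m$, by \eqref{eq:track-count} and Markov's inequality. This is at most $1/4$ once $m\ge\bar m:=\max\{k,4F(k)\}$. As $M_0\le\bar m$, the first term of the sequence $M_0,2M_0,4M_0,\dots$ to reach $\bar m$ is at most $2\bar m$. The probability of $j$ further doublings is at most $4^{-j}$. Therefore
\begin{equation}\label{eq:doubling}
\E[m_\ell\mid P]\le2\bar m\sum_{j\ge0}2^j4^{-j}\le4k+16F(k).
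\end{equation}

Put $q_\ell=\max(M_{\ell-1},k)$. Average over $P$ using \eqref{eq:poolcov} and concavity, and apply $\log(1+x)\le x$ to the eigenvalues beyond the $k$th. This gives
\[
T\,\E F(k)\le3M_\ell\sum_{j\le k}\log\Big(1+\frac{c_0n^2\sigma_j}{M_{\ell-1}^2}\Big)+\frac{19c_0n^2\tau_k}{q_\ell}.
\]
For $0<M\le T$ and $s\ge0$,
\[
\log\Big(1+\frac{s^2}{M^2}\Big)\le2\log\frac TM+\log\Big(1+\frac{s^2}{T^2}\Big)\le2\log\frac TM+\frac sT.
\]
Combining these bounds with Lemma~\ref{lem:sizes}(a), \eqref{eq:Qm} and \eqref{eq:doubling}, we obtain
\[
Q_\ell\le C\Big(kT+\frac{M_\ell}{T}\,n\tr\Sigma^{1/2}+\frac{n^2\tau_k}{q_\ell}\Big).
\]
There are at most $L$ small levels, and their sizes sum to at most $4T$. Among those with $M_\ell>k$, the first has $q_\ell\ge k$ and the later ones have $q_\ell=M_{\ell-1}>k$. So the sum of $1/q_\ell$ over these levels is at most $3/k$. Hence
\begin{equation}\label{eq:small}
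\sum_{\ell\text{ small}}Q_\ell\le C\Big(LkT+n\tr\Sigma^{1/2}+\frac{n^2\tau_k}{k}\Big).
\end{equation}
Equations \eqref{eq:reduce}, \eqref{eq:large} and \eqref{eq:small} prove \eqref{eq:upper}.

For \eqref{eq:upper2}, take $k$ to be the larger of $M_0$ and a minimizer in \eqref{eq:psi}. Then use that $\tau_k/k$ is nonincreasing, that $T\le\Psi_n(\sigma)$, and the definition of $M_0$.
\end{proof}

\begin{corollary}[Error at a given budget]\label{cor:budget}
Under Assumption~\ref{ass}, let $k\ge1$ be an integer, and let $a,b\in[0,T]$ satisfy $\tr\Sigma^{1/2}\le a$ and $\tau_k\le b$. Run RELAY with
\[
n=k\,\min\Big\{\frac Ta,\ \sqrt{\frac Tb},\ \sqrt{\frac T{\log_2(2T)}}\Big\},
\]
where $T/0=\infty$. It uses at most $CLkT$ labels in expectation, and
\[
\frac1T\sum_{t=1}^T\E(\hat\mu_t-\mu_t)^2\le\frac{CL}{k}\Big(\frac{a^2}{T^2}+\frac bT+\frac{\log T}{T}\Big).
\]
\end{corollary}

\begin{proof}
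This price satisfies $n\ge1$ and $M_0\le k$, and each term in the parentheses of \eqref{eq:upper} is at most $LkT$. Both parts of the loss \eqref{eq:loss} are therefore at most $CLkT$.
\end{proof}

The first row of Table~\ref{tab:examples} uses $a=b=T$. The next two use $k\ge r$ and the Cauchy--Schwarz bound $\tr\Sigma^{1/2}\le\sqrt{rT}+\sqrt{T\tau_r}$. In the last row, $\tr\Sigma^{1/2}=O(\sqrt T)$ and $\tau_k=O(Tk^{1-\alpha})$.

\begin{lemma}[Adaptive estimation of a coin]\label{lem:coin}
Let $\theta$ be uniform on $[0,1]$. Given $\theta$, take finitely many independent Bernoulli$(\theta)$ variables. A procedure reveals some of them adaptively, and may also use any information independent of $\theta$ and of these variables. If it reveals at most $b$ of them in expectation, then every estimator satisfies $\E(\hat\theta-\theta)^2\ge1/\{7(b+2)\}$.
\end{lemma}

\begin{proof}
Suppose that $\nu$ variables are revealed and $s$ of them equal $1$. The selection rule contributes no factor depending on $\theta$ to the likelihood, so the posterior is $\mathrm{Beta}(s+1,\nu-s+1)$. Its variance equals $\E[\theta(1-\theta)\mid\text{data}]/(\nu+2)$. By the Cauchy--Schwarz inequality,
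\[
\E(\hat\theta-\theta)^2\ge\E\frac{\theta(1-\theta)}{\nu+2}\ge\frac{\big(\E\sqrt{\theta(1-\theta)}\big)^2}{b+2}=\frac{\pi^2}{64(b+2)}\ge\frac1{7(b+2)}.\qedhere
\]
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $T\ge2$ and $n\ge1$, and let $\sigma_1\ge\dots\ge\sigma_T\ge0$ be any numbers with sum at most $T$. Call a table in $[0,1]^{N\times T}$ admissible if the $j$th largest eigenvalue of its covariance is at most $\sigma_j$ for every $j$. There is $N_0=N_0(n,T,\sigma)$ such that, for $N\ge N_0$, every offline procedure has
\[
\Loss\ge c\,\Psi_n(\sigma)
\]
on some admissible table. The procedure may depend on $\sigma$, and $c>0$ is universal.
\end{theorem}

\begin{proof}
We may assume that the procedure never labels an entry twice and reports values in $[0,1]$. Let $R$ be the supremum of its loss over admissible tables. We bound $R$ from below by averaging over three random tables.

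\emph{Constant columns.} Let each column be all zeros or all ones, independently and with equal probability. The covariance is zero. A column that is never labeled has posterior variance $1/4$, so
\begin{equation}\label{eq:lb0}
R\ge T/4.
\end{equation}

\emph{Repeated versions.} For each $j\le\lceil T/2\rceil$ with $\sigma_j>0$, reserve a block of $T_j=\lceil\sigma_j/2\rceil$ rounds. The blocks fit, since $\sum_jT_j<T/2+\lceil T/2\rceil\le T+1/2$. Draw independent uniform $\theta_j$, and given these draw independent vectors $\xi_j\in\{0,1\}^N$ with independent Bernoulli$(\theta_j)$ entries. Every column of block $j$ equals $a_j\xi_j$, where $a_j^2=\sigma_j/(2T_j)\le1$. The other columns are zero.

The covariance of this table is $U\Gamma U^\top$, where $\Gamma$ is the empirical covariance of the $\xi_j$ and $U^\top U=\mathrm{diag}(\sigma_j/2)$. So the table is admissible if $\|\Gamma\|\le2$. Given the $\theta_j$, the population covariance of the $\xi_j$ is diagonal with entries at most $1/4$. By Hoeffding's inequality, $\|\Gamma\|>2$ has probability exponentially small in $N$. The loss on any table is at most $NT+n^2T$. Hence the average loss is at most $R+o(1)$ as $N\to\infty$, uniformly over procedures.

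Let $b_j$ be the expected number of labels in block $j$. For $t$ in that block, $\E|\mu_t-a_j\theta_j|\le N^{-1/2}$. Applying Lemma~\ref{lem:coin} to each $\hat\mu_t/a_j$ gives
\[
R+o(1)\ge\sum_j\Big(b_j+\frac{n^2\sigma_j}{14(b_j+2)}\Big)\ge\sum_{j\le\lceil T/2\rceil}\Big(\frac{n\sqrt{\sigma_j}}2-2\Big).
\]
The $\sigma_j$ are nonincreasing, so for large $N$,
\begin{equation}\label{eq:lb1}
R\ge\frac n4\sum_{j=1}^T\sqrt{\sigma_j}-3T.
\end{equation}

\emph{Many prompt types.} Let $\Delta$ denote the minimum in \eqref{eq:psi}. If $n^2\tau_1<T$, then $\Delta\le2T\le8R$ by \eqref{eq:lb0}. Otherwise, let $k\ge1$ be the largest integer with $n^2\tau_k\ge k^2T$. Then $k<T$ and $k\le n$, and evaluating the minimum at $k+1$ gives $\Delta\le4kT$.

Put $\rho_j=\min(\sigma_j,\sigma_k)$ and $Z=\sum_{j\le T}\rho_j=k\sigma_k+\tau_k$. For $N\ge T$ we have $\sum_j\lfloor2N\rho_j/Z\rfloor\ge N$. We can therefore divide the prompts into $T$ types, some possibly empty, whose shares satisfy
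\[
w_j\le2\rho_j/Z\le2/k.
\]
Draw independent uniform $\theta_t$, and given these draw independent Bernoulli$(\theta_t)$ variables $\xi_{tj}$ for $t,j\le T$. Let $E=(\xi_{tj}-\theta_t)_{t,j}$.

A $T\times T$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt T+u)$ with probability at least $1-2e^{-u^2}$, for every $u>0$ \citep[Theorem~4.4.5]{vershynin}. Apply this conditionally on the $\theta_t$. There is then a universal $\kappa\ge1$ such that $\|E\|\le\kappa\sqrt T$ with probability at least $1-2e^{-4T}$. Put $a=k/(2\kappa n)\le1$, and give every prompt of type $j$ the score $a\xi_{tj}$ in round $t$.

Centering at the column means can only decrease the second-moment matrix, so the covariance of this table is at most
\[
a^2E\,\mathrm{diag}(w)E^\top\preceq\frac{2a^2}{Z}\,E\,\mathrm{diag}(\rho)E^\top.
\]
When $\|E\|\le\kappa\sqrt T$, its $j$th eigenvalue is thus at most $2a^2\kappa^2T\rho_j/Z\le\sigma_j$, where we used $Z\ge\tau_k\ge k^2T/n^2$. The table is then admissible.

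Modify the procedure so that it labels each pair of type and round at most once, reusing the answer when needed, and clips its reports to $[0,a]$. On tables of the present form this cannot increase the loss, and the modified loss is at most $T^2+n^2a^2T\le2T^3$. The average modified loss is therefore at most $R+4T^3e^{-4T}\le R+T$.

Let $b_t$ be the expected number of labels that the modified procedure takes in column $t$. We have
\[
\E(\mu_t/a-\theta_t)^2=\frac16\sum_jw_j^2\le\frac1{3k}.
\]
Lemma~\ref{lem:coin} and the inequality $(x-y)^2\ge x^2/2-y^2$ give
\[
\E(\hat\mu_t-\mu_t)^2\ge a^2\Big(\frac1{14(b_t+2)}-\frac1{3k}\Big).
\]
If $b_t+2\le k/14$, then $n^2\E(\hat\mu_t-\mu_t)^2\ge k/(6\kappa^2)$. Otherwise $b_t>k/14-2$. In both cases round $t$ contributes at least $k/(14\kappa^2)-2$ to the average loss. Hence
\begin{equation}\label{eq:lb2}
R\ge\frac{kT}{14\kappa^2}-3T\ge\frac{\Delta}{56\kappa^2}-3T.
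\end{equation}

By \eqref{eq:lb0}, $3T\le12R$. So \eqref{eq:lb1} and \eqref{eq:lb2} bound both parts of $\Psi_n(\sigma)$ by a universal multiple of $R$.
\end{proof}

The function $\Psi_n$ is nondecreasing in each $\sigma_j$, so \eqref{eq:upper2} holds with the given $\sigma$ on every admissible table. If $\sum_j\sqrt{\sigma_j}\ge\sqrt{T\log T}$ and $N\ge N_0$, the online and offline minimax losses over admissible tables therefore both lie between $c\,\Psi_n(\sigma)$ and $CL\,\Psi_n(\sigma)$. RELAY attains the upper bound for all such spectra at once.

\begin{remark}[An additive term is necessary]\label{rem:additive}
Suppose that a procedure has loss at most $K\Psi_n$ on every table, where $K\ge1$ and $N\ge2K$. On the zero table $\Psi_n=T$, so some column receives at most $K$ labels in expectation. Change a uniformly random set of $\lfloor N/(2K)\rfloor$ entries of that column to $1$. Its mean becomes some $\delta\ge1/(4K)$, and the new table has $\Psi_n\le T+n$. With probability at least $1/2$ the procedure labels none of the changed entries, and so runs identically on the two tables. Its two squared errors then sum to at least $\delta^2/2$. Hence
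\[
\frac{n^2}{64K^2}\le K(2T+n),
\]
which forces $K\to\infty$ as $n\to\infty$ with $T$ fixed. The additive term in \eqref{eq:upper2} cannot be dropped.
\end{remark}

\section{Comparison with Existing Literature}\label{app:lit}

We compare RELAY with work on model evaluation, on the allocation of samples across correlated outcomes, and on online low-rank approximation.

HERO \citep{hero}, pre-experiment adjustment \citep{cuped} and prediction-powered inference \citep{ppi} improve a single estimate using auxiliary data that are already available. Anchor points \citep{anchor} and tinyBenchmarks \citep{tiny} use the recorded scores of earlier models to choose a few prompts for a new one. PULSE \citep{pulse} combines a low-rank fit to a training score matrix with a bias correction in order to identify the best model. Labeling designs for one model update are studied in \citep{zxl,bal}. The idea that earlier models help to predict later ones is therefore well established. Our bounds charge for the earlier labels and compare the whole pipeline with the best possible procedure.

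Reusing sampled units over time goes back at least to Patterson \citep{patterson}, who assumes a known correlation model. For a general covariance, multilevel best linear unbiased estimators \citep{su,cww} and MultiPPI \citep{multippi} optimize an allocation over subsets of the outcomes, and MultiPPI is minimax for one linear target when the covariance is known. These methods allow unequal costs, which we do not. They need all outcomes to be available at once, and a covariance that is given or estimated beforehand. The recursion \eqref{eq:estimator} has the nested form of multilevel and multifidelity Monte Carlo \citep{heinrich,giles,pwg}. There the hierarchy of approximations is an input, whereas RELAY learns one as versions arrive. Rates governed by eigenvalue decay are known in quadrature with a given kernel \citep{bach}.

Krishnamurthy and Singh \citep{ks} complete a matrix column by column, testing a few entries and observing the whole column when the test fails. Balcan and Zhang \citep{bz} extend this scheme to noisy columns. Their guarantees assume a low-rank signal with an incoherent column space. Sampling by residuals and log-determinant potentials are used for online approximation in \citep{cmp,blvz}, where each arriving vector is seen in full. The trace of a matrix square root also governs the regret of full-matrix AdaGrad \citep{adagrad}. Our tracker draws on the sampling ideas above and on the theorem of \citep{dc}. The audit in Lemma~\ref{lem:tracker} removes the need for incoherence, and the second potential in Lemma~\ref{lem:count} avoids a logarithmic factor on the spectral tail. To our knowledge, no earlier work gives nearly matching finite-sample bounds for estimating a sequence of column means when the table is arbitrary and its covariance is unknown.

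\end{document}
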